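# Preconfigured closed walks need only a constant times the spare capacity of mesh link restoration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Preconfigured cycles restore a failed link by switching only at its two ends, whereas mesh restoration may switch at every node. We prove that preconfiguration costs only a constant factor in spare capacity, provided that the cycles may be closed walks that repeat nodes and links and supply several restoration routes each. The setting is link restoration under single link failures, with given working flows, equal capacity in the two directions of a link, and continuous weights on the walks. With continuous capacities the bound holds on every link. With integer capacities it holds for the total cost. The constant is large, but it does not depend on the network, the flows or the costs. If each walk may supply only a bounded number of routes per failure, the ratio can be logarithmic in the number of nodes.

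## 1 Introduction

A survivable network must keep carrying its traffic after any one link is lost. In link restoration, the interrupted flow is sent between the two ends of the failed link over spare capacity. *Mesh* restoration allows any routes for this purpose, and so needs the least spare capacity. It is slow, however, because intermediate nodes must be switched after the failure.

Several schemes avoid this delay by connecting the spare channels in advance. Grover and Stamatelakis [12] introduced p-cycles, with the aim of obtaining the speed of rings at the capacity of a mesh. Atamtürk and Rajan [2] reserve slack on directed cycles, and suggest that richer failure-flow patterns could lower the capacity further. Gruber [13] allows non-simple cycles. Chow, Chudak and Ffrench [10] observe that any pre-cross-connected trail is as fast as a ring, and ask whether capacity can stay low when intermediate switching is forbidden.

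The evidence in these papers is computational. The analysis in [18] concerns the efficiency of a single pattern, and the approximation algorithms of [9] do not preconfigure routes. One can treat each power of two among the working flows by a separate Steiner forest, as in [1], but this loses a logarithmic factor. We know of no earlier bound on the ratio of preconfigured to mesh spare capacity that is independent of the instance.

Here we prove such a bound for single link failures. We start from the spare capacity assignment model of [2], keep its symmetric link capacities and continuous cycle weights, and change it in three ways. First, a cycle may be any directed closed walk. Second, every piece of the walk between the ends of a failed link may serve as a route, even if it revisits other nodes; this relaxation is mentioned in [10]. Third, we pay for all reserved slack, and do not treat idle working capacity as free. Only the two ends of the failed link ever switch.

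The main step is a theorem about graphs. Every connected multigraph with positive edge costs has a closed walk, of cost at most a constant times that of the multigraph, that passes back and forth between every two nodes at least as often as their edge-connectivity.

Some of our tools come from earlier work. Lemma 3.1 adapts to Gomory–Hu trees the splitting-off construction of Bang-Jensen, Frank and Jackson [3], in the undirected form of Blauth and Nägele [6]. Charging connections to balls and to mergers of components is familiar from online Steiner forests [5]. The labels in Section 3.5 resemble the days of a delivery schedule; for such schedules with a single depot, logarithmic and doubly logarithmic guarantees appear in [8] and [7]. The constant factor comes from the construction and estimates of Sections 3.2–3.4.

Section 2 gives the models and the results, and reduces the capacity bound to the theorem about graphs. Section 3 proves that theorem. Section 4 lists what remains open.

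## 2 Restoring links using closed walks

Let $G=(N,E)$ be a simple undirected graph, and let $A$ contain the arcs $(ij)$ and $(ji)$ for each link $[ij]\in E$. The working flow $f_{ij}\ge 0$ on each arc is given. One unit of spare capacity on link $e$ costs $h_e>0$ and is available in each direction. A failure destroys both the working and the spare capacity of a link.

### 2.1 Mesh approach

For spare capacities $y\in\mathbb R_+^E$, let $\lambda_y(u,v)$ be the minimum capacity of a cut separating $u$ and $v$. Let $d_e(y)$ be the minimum capacity of a cut of $G-e$ separating the ends of $e$. The two interrupted flows of a link can use the same paths in opposite directions. By the max-flow min-cut theorem, the mesh model is therefore

$$\text{(MESH)}\qquad \min\ hy\quad\text{s.t.}\quad d_e(y)\ge\max\{f_{ij},f_{ji}\}\quad\forall e=[ij]\in E. \tag{1}$$

### 2.2 Closed-walk approach

Let $C$ be the set of directed closed walks of $G$. A *$u$–$v$ segment* of $c\in C$ is a subwalk from a visit of $u$ to a visit of $v$ with no visit to either node in between. No two of the $u$–$v$ and $v$–$u$ segments share a traversal of an arc. An $i$–$j$ segment uses the link $[ij]$ only if it is the single arc $(ij)$.

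Let $\alpha^c_{ij}$ be the number of times $c$ traverses $(ij)$. Let $\sigma^c_{ij}$ be the number of its $i$–$j$ segments that avoid $[ij]$. Giving $c$ the weight $z_c$ reserves a channel of size $z_c$ for each traversal and connects it in advance to the channel of the next traversal. When $[ij]$ fails, nodes $i$ and $j$ break into the walk and use its surviving segments. The closed-walk model is

$$\text{(CW)}\qquad \min\ hy\quad\text{s.t.}\quad \sum_{c\in C}\sigma^c_{ij}z_c\ge f_{ij}\quad\forall (ij)\in A, \tag{2}$$

$$\sum_{c\in C}\alpha^c_{ij}z_c\le y_e\quad\forall (ij)\in A,\ e=[ij], \tag{3}$$

where $z\ge0$ is continuous and has finite support. In both models $y$ may be continuous or integer.

If $c$ is a simple cycle with at least three arcs, then $\sigma^c_{ij}=1$ when $c$ contains $(ji)$ or has $[ij]$ as a chord, and $\sigma^c_{ij}=0$ otherwise. So (2) extends the covering constraints of [2].

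### 2.3 Comparing the models

If $(y,z)$ is feasible for (CW), then $y$ is feasible for (MESH). Our main result is an approximate converse. Put $K=110000$.

**Theorem 2.1.** *Let $y\in\mathbb R_+^E$, and let $f_{ij}=f_{ji}=d_e(y)$ for each link $e=[ij]$. These are the largest flows that $y$ can restore in the mesh model.*

1. *There is a $z$ such that $(Ky,z)$ satisfies (2) and (3).*
2. *If $y$ is integer, there is a solution $(y',z)$ of (2) and (3) with $y'$ integer and $hy'\le K\,hy$.*

*Hence, for any working flows for which (MESH) is feasible, the optimum of (CW) is at most $K$ times the optimum of (MESH). This holds for continuous capacities and for integer capacities.*

We derive it from the following theorem, which is proved in Section 3.

**Theorem 2.2.** *Let $H$ be a connected graph with positive integer capacities $y$ and positive costs $h$. There is a directed closed walk in $H$ with the following properties.*

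1. *It has at least $\lambda_y(u,v)$ $u$–$v$ segments for all distinct nodes $u,v$.*
2. *It traverses each link $e$ the same number $n_e$ of times in the two directions, and $hn\le 54432\,hy$.*

Some of these segments may be the failed link itself. We replace them using Seymour's theorem on sums of circuits [17]: a vector $p\in\mathbb R_+^E$ is a nonnegative combination of incidence vectors of circuits if and only if

$$p_e\le p(F\setminus\{e\})\quad\text{for every cut } F \text{ and every } e\in F. \tag{4}$$

*Proof of Theorem 2.1.* Suppose first that $y$ is integer, and write $d_e=d_e(y)$. Apply Theorem 2.2 to each component of the support of $y$, and give each resulting walk weight 1. Set $n_e=0$ outside the support. For $e=[ij]$, these walks have at least $\lambda_y(i,j)\ge d_e$ segments from $i$ to $j$, of which exactly $n_e$ are the arc $(ij)$. So at most $m_e=\min\{d_e,n_e\}$ units remain to be covered in each direction.

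For each $e$ with $m_e>0$, take an acyclic integer flow of value $m_e$ between the ends of $e$ in $G-e$, within the capacities $y$. Closing its paths with $e$ gives a sum of circuits $p^e$ that equals $m_e$ on $e$ and is at most $y$ elsewhere. Let $p$ be the componentwise maximum of these vectors, or zero if there are none. Condition (4) is preserved under componentwise maxima, so $p$ is a nonnegative combination of circuits. Moreover, $p$ is integer and $m\le p\le y+n$.

Use each circuit in both directions, with its coefficient as the weight. This takes capacity $p_e$ on link $e$ and covers $p_e\ge m_e$ units on each arc of $e$. Thus $y'=n+p$ is integer and feasible for (CW), vanishes outside the support of $y$, and satisfies

$$hy'\le 2hn+hy\le 108865\,hy.$$

This proves part 2.

For part 1, let $Y$ be the set of capacity vectors on the support of $y$ that are feasible for (CW) with the given $f$. This set is convex and closed upwards. Choose a rational $\hat y$ with $y\le\hat y\le1.001y$. Scale it to an integer vector, apply the construction above, and scale back. For every positive cost vector $h$, this gives some $y'\in Y$ with $hy'\le109000\,hy$.

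If $109000y$ were outside the closure of $Y$, a vector $h$ would satisfy $109000\,hy<\inf_{y'\in Y}hy'$. Such an $h$ is nonnegative because $Y$ is closed upwards, and a small increase makes it positive while preserving the inequality. This is a contradiction. So $Y$ has points arbitrarily close to $109000y$, and hence contains $Ky$. ∎

### 2.4 Walks with few routes

A p-cycle is usually credited with at most two routes per failure. Theorem 2.1 fails under any fixed limit of this kind, as the diamond graphs of Imase and Waxman [14] show.

**Proposition 2.3.** *Replace $\sigma^c_{ij}$ in (2) by $\min\{q,\sigma^c_{ij}\}$, where $q\ge1$. For each integer $L\ge1$, there is an instance with at most $4^L$ nodes in which the optimum of this model is at least $L/(8q)$ times that of (MESH).*

*Proof.* Start with one link $[st]$. In each of $L$ rounds, replace every link by two paths of two links. Let $N_k$ be the set of $4^k/2$ nodes created in round $k$. Give the final $4^L$ links unit cost and no working flow. Distinct nodes of $N_k$ are at distance at least $2^{L-k+1}$, and each has $2^{L-k}$ link-disjoint paths to $s$.

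Join every two nodes of $N_k$ by a new link whose cost is their distance and whose working flow is $2^{L-k}$ in each direction. Unit spare capacity on the old links is feasible for (MESH) and costs $4^L$.

A closed walk of cost $\ell_c$ that visits $m\ge2$ nodes of $N_k$ has $m\le \ell_c/2^{L-k+1}$. It therefore visits both ends of at most a fraction $\min\{1,\ell_c/2^{L+k}\}^2$ of the new links on $N_k$. Average (2) over the arcs of these links, multiply by $2^{L+k}$, and sum over $k$. This gives

$$L\,4^L\le q\sum_c z_c\sum_{k=1}^L2^{L+k}\min\{1,\ell_c/2^{L+k}\}^2\le4q\sum_c z_c\ell_c\le 8q\,hy,$$

where the last inequality follows from (3). ∎

## 3 Constructing the closed walk

We now prove Theorem 2.2. Let $N$ denote the node set of $H$, assume $|N|\ge2$, and write $\lambda=\lambda_y$. Regard each link $e$ as a line segment of length $h_e$, and let $\rho$ be the shortest-path distance between points of $H$, including interior points of links.

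The idea is as follows. If $\lambda(u,v)$ is about $12^j$, we divide the walk into $12^j$ parts and join $u$ to $v$ in each part. Doing this separately for each $j$ could cost order $hy$ every time. Instead, a node borrows walks that were created earlier and pass near it. New walks are created only where too few are available, and this scarcity bounds their total cost.

### 3.1 Reference walks

A *Gomory–Hu tree* [11] is a tree $\mathcal T$ on the nodes such that deleting any edge $uv$ of $\mathcal T$ leaves the two sides of a minimum $u$–$v$ cut. Such a tree always exists. The connectivity of any two nodes is the least connectivity between consecutive nodes on their path in $\mathcal T$.

To *split off* edges $pw$ and $wq$ is to replace them by $pq$. We use the splitting theorem of Lovász [15]; see also Mader [16]. In an Eulerian multigraph, all edges at a given node can be split off in pairs so that the edge-connectivity of every two other nodes is unchanged.

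**Lemma 3.1.** *Let $M$ be a connected loopless Eulerian multigraph with Gomory–Hu tree $\mathcal T$. There are edge-disjoint trees in $M$ such that, for each edge $uv$ of $\mathcal T$, at least $\lambda_M(u,v)/2$ of them contain both $u$ and $v$.*

*Proof.* Root $\mathcal T$, and let $X_v$ consist of $v$ and its descendants. We use induction on the number of nodes, and require in addition that each tree $T$ has at least one edge and satisfies:

- (a) the nodes of $T$ induce a connected subgraph of $\mathcal T$;
- (b) $T[X_v]$ is connected or empty for every $v$.

The case of one node is trivial. Otherwise choose a node $u$ that has children, all of them leaves. Each such child $p$ has $\deg(p)=\lambda_M(p,u)$. Let $w$ be a child of least degree, and split off all edges at $w$. Call the resulting $\deg(w)/2$ edges *new*.

Splitting preserves connectivities and does not increase cuts. Hence $\mathcal T-w$ is a Gomory–Hu tree of the resulting multigraph, and every new edge has an end in $X_u\setminus\{w\}$. Indeed, a new edge with no such end would reduce the minimum cut defined by $X_u$. Apply induction, leaving loops unused.

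Suppose a tree $T$ uses $k\ge1$ new edges. By (a), it contains $u$. Replace each new edge of $T$ by its two original edges through $w$. The subgraph induced on $X_u$ stays connected and gains one node and $k$ edges. All its circuits pass through $w$. So we can delete $k-1$ of its edges at $w$ and leave a spanning tree of it. The whole of $T$ is then a tree again. It contains $w$ and all its former nodes, and satisfies (a) and (b).

Call the deleted edges *free*. For each unused new edge, also call free one of its original edges that joins $w$ to $X_u\setminus\{w\}$. The number of trees containing $w$ plus the number of free edges is now $\deg(w)/2$.

Process the free edges $wp$ one at a time. If $p=u$, make $wu$ a new tree. Otherwise $p$ is a child of $u$, and lies together with $u$ in at least $\deg(p)/2\ge\deg(w)/2$ trees. Fewer than $\deg(w)/2$ trees contain $w$ so far, so one of these trees avoids $w$. Add $wp$ to it. Both operations preserve (a) and (b). In the end, $\deg(w)/2=\lambda_M(w,u)/2$ trees contain $w$ and $u$. ∎

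Fix a Gomory–Hu tree $\mathcal T$ of $(H,y)$. Apply Lemma 3.1 to the multigraph with $2y_e$ copies of each link $e$. For each tree, take a walk that traverses each of its edges twice, and make 12 copies of this walk. Let $\Gamma$ be the resulting family of *reference walks*, with copies treated as distinct. Its total length is

$$\Lambda\le48\,hy. \tag{5}$$

For every edge $uv$ of $\mathcal T$, at least $12\lambda(u,v)$ reference walks visit both $u$ and $v$. We parametrize each reference walk by arc length and call the parameter values *positions*.

### 3.2 Fans and connections

Call the edges of $\mathcal T$ *pairs*. The *rate* $\theta$ of a pair $uv$ is the largest power of 12 not exceeding $\lambda(u,v)$, and its *distance* is $D=\rho(u,v)$. We process the pairs by nonincreasing rate, and pairs of equal rate by nonincreasing distance. The procedure creates two kinds of objects.

**Fans.** While processing $uv$, we may create a *fan* $a$ with center $o_a=u$, rate $\theta_a=\theta$ and a radius $R_a\in(0,D]$. To do so, choose $12\theta$ reference walks that visit $u$ and $v$. Follow each one, forwards or backwards, from a visit of $u$ towards a visit of $v$. Stop on first reaching distance $R_a/6$ from $u$. These $12\theta$ subwalks are the *strands* of $a$. Fans centered at $v$ are defined in the same way.

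For $0\le s\le R_a/6$, the *$s$-point* of a strand is its first point at distance $s$ from $o_a$. Let $B_a$ be the open ball of radius $R_a/2$ about $o_a$. Order the fans by radius, breaking ties by time of creation, and write $a\prec b$ when $a$ is smaller.

**Connections.** A *connection* has two end nodes, a rate and a radius. The components of the graph of connections on $N$ are called *groups*. The *width* of a group is the largest radius of a fan centered in it, or 0 if there is none.

At the current rate $\theta$, a node $u$ *reaches* a group $Q$ *within* $r$ if one of the following holds.

- Some node $x\in Q$ has $\rho(u,x)\le r$. We may then make a *direct connection* with ends $u$ and $x$.
- There are a fan $b$ centered in $Q$, a value $s$, and $\theta$ strands of $b$ whose $s$-points lie within distance $r$ of $u$ and outside $B_a$ for every existing fan $a\prec b$ with $R_a>2r$. We may then make a *tap* with ends $u$ and $o_b$. The tap has *height* $s$ and uses these $\theta$ strands at their $s$-points.

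In either case the connection has rate $\theta$ and radius $r$. Both conditions remain true when $r$ increases.

**The procedure.** Fix $\varepsilon>0$ such that $8\varepsilon$ times the sum of the rates of all pairs is at most $\Lambda$. Begin with no fans and no connections. While a pair of distance $D$ is being processed, call a group *wide* if its width is at least $D/3$. Perform the following *step* for each end $u$ of the pair in turn. All tests refer to the state at the start of the step.

Let $R$ be the minimum of $D$ and $\inf\{r\ge0: u\text{ reaches a wide group within }r\}$.

- **Case A.** Suppose $u$ reaches, within some $r<R$, a group $Q$ of width greater than $R/3$. Then $Q$ is not wide, so $R<D$. Connect $u$ to $Q$ with radius $r$, and to a wide group with radius $R+\varepsilon$.
- **Case B.** Otherwise, if $R<D$, connect $u$ to a wide group with radius $R+\varepsilon$. In addition, if $R>0$, create a fan with center $u$ and radius $R$.

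In both cases $u$ ends the step in a wide group. If the two ends of the pair are in different groups after their steps, join them by a direct connection of radius $D$.

The following property is immediate from Case B.

> **(F)** In the step that creates a fan $a$, every group that $o_a$ reaches within some $r<R_a$ is not wide and has width at most $R_a/3$. In particular, this holds for every group with a node at distance less than $R_a$ from $o_a$.

### 3.3 Bounding the radii

We first show that a larger fan is sparse inside the ball of a smaller one, whichever was created first.

**Lemma 3.2.** *Suppose $a\prec b$ and $B_a$ contains a point of a strand of $b$. Then:*

1. *$R_a\le R_b/3$.*
2. *For each $s$, at most $\theta_a$ strands of $b$ have their $s$-point in $B_a$ and outside every $B_g$ with $a\prec g\prec b$.*

*Proof.* The hypothesis gives

$$\rho(o_a,o_b)<R_a/2+R_b/6<R_b. \tag{6}$$

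Suppose $b$ was created after $a$. By (F), at the start of the step creating $b$, the group of $o_a$ was not wide and had width at most $R_b/3$. This proves part 1.

If $\theta_a=\theta_b$, the pair that produced $a$ had distance at least that of the pair that produced $b$. The group of $o_a$ was wide after its own step, and widths never decrease. It would therefore still have been wide in the step creating $b$, a contradiction. Hence $\theta_a\ge12\theta_b$. As $b$ has only $12\theta_b$ strands, part 2 follows.

Now suppose $a$ was created after $b$. At the start of the step creating $a$, the group of $o_b$ had width at least $R_b>R_a/3$. By (F), $\rho(o_a,o_b)\ge R_a$, and part 1 follows from (6). If $\theta_a$ strands had the property in part 2, then $o_a$ would have reached the group of $o_b$ within $R_a/2$. This contradicts (F). ∎

Let $S=\sum_a\theta_aR_a$, summed over all fans.

**Lemma 3.3.** $S\le\Lambda$.

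*Proof.* Consider the triples consisting of a fan $b$, one of its strands, and a number $s\in[0,R_b/6]$. Each triple determines an $s$-point. Using Lebesgue measure in $s$, the total measure of the triples is

$$\sum_b12\theta_b\,R_b/6=2S.$$

Call a triple of $b$ *covered* if its point lies in $B_a$ for some $a\prec b$, and assign it to the largest such $a$. Distances along walks are piecewise linear, so all sets below are measurable.

Fix $a$. We claim that the triples assigned to $a$ come from a single fan. Suppose instead that triples of $b$ and $b'$, with $a\prec b\prec b'$ and points $p,p'\in B_a$, are assigned to $a$. By Lemma 3.2(1),

$$\rho(o_b,p')\le\rho(o_b,p)+\rho(p,p')<R_b/6+R_a\le R_b/2.$$

So $p'\in B_b$, which contradicts the choice of $a$ for the second triple. This proves the claim.

If $b$ is this single fan, the assigned triples have $|s-\rho(o_b,o_a)|<R_a/2$. By Lemma 3.2(2), there are at most $\theta_a$ of them for each $s$. Their measure is at most $\theta_aR_a$. Summing over $a$, the covered triples have measure at most $S$.

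Next fix a reference walk $\gamma$. For each fan with a strand on $\gamma$, consider the positions of the uncovered $s$-points of that strand. These sets are disjoint for different fans, since a point shared by $a\prec b$ lies in $B_a$. Distance from the center is a 1-Lipschitz function of the position, and it maps each set onto the corresponding set of values $s$. So the uncovered triples on $\gamma$ have measure at most the length of $\gamma$.

Therefore $2S\le S+\Lambda$. ∎

Let $P$ be the sum of rate times radius over all connections.

**Lemma 3.4.** $P\le7S+\Lambda/4$.

*Proof.* Each step has at most one term $\theta\varepsilon$, so these terms contribute at most $\Lambda/4$. The remaining contribution of Case B is $\theta R$, which we charge to the fan created in that step. These charges total at most $S$.

Call the largest fan centered in a group its *leader*. A fan that stops being a leader never becomes one again.

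In Case A, the leader $a$ of $Q$ has $R<3R_a$ and $\theta\le\theta_a$. It stops being a leader, because $Q$ is not wide and joins a wide group. The remaining contribution of this step is at most $2\theta R\le6\theta_aR_a$.

A final direct connection merges two wide groups. One of their leaders, say $a$, stops being a leader, and $\theta D\le3\theta_aR_a$. These last two kinds of charge total at most $6S$. ∎

### 3.4 Routing the trips

A *trip* is a walk in $H$ between nodes, and its first node is its *origin*. For a direct connection of rate $\theta$, take $\theta$ trips along a shortest path between its ends.

For each fan $b$, order its taps by height, breaking ties by time of creation. For each strand of $b$, take one trip. It starts at $o_b$ and visits, in this order and along shortest paths, the nodes whose taps use that strand.

Strands of many fans may overlap, and their total length may far exceed $\Lambda$. In the next proof, each position of a reference walk is paid for only by the smallest fan that uses it.

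**Lemma 3.5.** *The trips have total length at most $\Lambda+12S+4P\le42\Lambda$.*

*Proof.* We first show:

> **(T)** If a tap of radius $r$ uses a strand of $b$ at a point $p\in B_a$, where $a\prec b$, then $R_a\le2r$.

Let $u$ be the node that made the tap. If $a$ was created in an earlier step, (T) is part of the definition of a tap. If it was created in the same step, then $r=R_a+\varepsilon$. If it was created later, then by that time $u$ was in the group of $o_b$, whose width exceeds $R_a/3$. By (F), $R_a\le\rho(o_a,u)<R_a/2+r$. This proves (T).

Fix a reference walk $\gamma$, and consider only the fans with a strand on $\gamma$. Let $I_b$ be the closed interval of positions of the strand of $b$. Let $J_b$ be the component of $\bigcup_{a\preceq b}I_a$ that contains $I_b$. The *blocks* of $b$ are the components of $\bigcup_{a\prec b}I_a$ that meet $I_b$. Thus $J_b$ is the union of $I_b$ and its blocks.

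Each block equals $J_a$, where $a$ is the largest fan among those whose intervals form it. We index the block by this $a$. A fan $a$ indexes a block of at most one $b$, because after $I_b$ is added, the component of $I_a$ includes the larger fan $b$.

We claim that $\gamma(J_b)\subseteq B_b$, and prove this by induction along $\prec$. Points of $\gamma(I_b)$ are within $R_b/6$ of $o_b$. If $J_a$ is a block of $b$, then $\gamma(J_a)\subseteq B_a$, and $B_a$ meets the strand of $b$. So $R_a\le R_b/3$ by Lemma 3.2(1). Every point of $\gamma(J_a)$ is then at distance less than $R_b/6+R_a\le R_b/2$ from $o_b$, as claimed.

Let $t_0$ be the starting position of the strand of $b$. Let $t_1,\dots,t_k$ be the positions used by its taps, which have radii $r_1,\dots,r_k$. These positions occur in order along the strand, since $s$-points do.

The distance $\rho(\gamma(t_{i-1}),\gamma(t_i))$ is at most the length of the positions between $t_{i-1}$ and $t_i$ that are outside all blocks, plus $R_a$ for each block $J_a$ meeting that interval. In the sum over $i$, a block $J_a$ is counted at most once, plus once for each $t_i$ with $i\ge1$ that it contains. For such an $i$, (T) gives $R_a\le2r_i$. Visiting the tapping node in place of $\gamma(t_i)$ adds at most another $2r_i$. The trip therefore has length at most

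$$\Big|I_b\setminus\bigcup_{a\prec b}I_a\Big|+\sum_{J_a\text{ a block of }b}R_a+4\sum_{i=1}^kr_i. \tag{7}$$

Sum (7) over all strands on all reference walks. The first terms measure disjoint sets of positions, so they total at most $\Lambda$. Each fan $a$ occurs in the second terms at most once for each of its $12\theta_a$ strands, so these total at most $12S$. A tap of rate $\theta$ uses $\theta$ strands. Hence the third terms and the direct connections together contribute at most $4P$.

Finally, Lemmas 3.3 and 3.4 give $\Lambda+12S+4P\le\Lambda+12\Lambda+29\Lambda=42\Lambda$. ∎

### 3.5 Ordering the trips

Let $12^L$ be the largest rate. A *label* is a word of length $L$ over $\{1,\dots,12\}$. A labeled trip *belongs to* a word $\pi$ if its label begins with $\pi$.

There is a *$j$-bond* from $x$ to $u$ if, for every word $\pi$ of length $j$, some trip with origin $x$ belongs to $\pi$ and visits $u$. Let $\mathcal P_j$ be the partition of $N$ into the components of the undirected graph of $j$-bonds. A $(j+1)$-bond is also a $j$-bond, so $\mathcal P_{j+1}$ refines $\mathcal P_j$.

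**Lemma 3.6.** *The trips can be replaced by labeled trips of the same total length so that any distinct $u,v$ with $\lambda(u,v)\ge12^j$ lie in one class of $\mathcal P_j$.*

*Proof.* We make every connection of rate $12^j$ into a $j$-bond between its ends. For a direct connection, give its $12^j$ trips labels with distinct prefixes of length $j$.

For a fan $b$, form an acyclic network with a source representing $o_b$, one arc for each tap of $b$, and a sink. Add arcs from the source to each tap, and from each tap to each later tap in the order of Section 3.4. These arcs represent shortest paths between the corresponding nodes. Add arcs of length zero from the source and from each tap to the sink. The trips of $b$ form an integer flow in this network, and the flow on each tap arc is the rate of that tap.

Any integer flow $\varphi$ is a sum of 12 integer flows, each lying between $\lfloor\varphi/12\rfloor$ and $\lceil\varphi/12\rceil$ on every arc. This is the integer decomposition property of totally unimodular systems [4]. Apply it recursively to depth $L$, obtaining one flow for each label. Decompose each of these flows into paths, and take the paths as the new trips with origin $o_b$ and that label.

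The total length is unchanged. At depth $j$, every flow sends exactly one unit through each tap of rate $12^j$. So each such tap gives a $j$-bond.

Now let $\lambda(u,v)\ge12^j$. Every pair on the path from $u$ to $v$ in $\mathcal T$ has rate at least $12^j$. Once all pairs of such rates have been processed, $u$ and $v$ are in one group. All connections made up to that time have rate at least $12^j$, and so are $j$-bonds. ∎

*Proof of Theorem 2.2.* Turn each labeled trip into a *round trip* by returning along the same links to its origin. It remains to join the round trips into one closed walk.

For a closed walk and distinct nodes $u,v$, list its visits to $u$ and $v$ in cyclic order. A *change* is a pair of consecutive entries that differ. The number of changes is twice the number of $u$–$v$ segments. Inserting another closed walk at a common node does not reduce the number of changes of either walk. Define

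$$\kappa(i)=\frac{10\cdot12^i+12}{11},\qquad\text{so that}\qquad \kappa(0)=2,\quad \kappa(i+1)=12\,(\kappa(i)-1).$$

For $j=L,L-1,\dots,0$, each class $Q\in\mathcal P_j$, and each word $\pi$ of length $j$, we construct a closed walk $W(Q,\pi)$ with three properties:

- it consists exactly of the traversals of the round trips that have origin in $Q$ and belong to $\pi$;
- it visits every node of $Q$;
- if distinct $u,v\in Q$ lie in one class of $\mathcal P_k$, where $k\ge j$, it has at least $\kappa(k-j)$ changes between $u$ and $v$.

A single node counts as a closed walk.

We first divide $Q$ into parts and form one closed walk for each part. If $j=L$, the parts are the nodes of $Q$, and for each node we concatenate its round trips with label $\pi$.

If $j<L$, the parts are the classes $Q'\subseteq Q$ of $\mathcal P_{j+1}$. For each of them, start the twelve walks $W(Q',\pi1),\dots,W(Q',\pi12)$ at one fixed node of $Q'$ and concatenate them. Cutting a cyclic list open loses at most one change. So if $u,v\in Q'$ lie in one class of $\mathcal P_k$, with $k>j$, the concatenation has at least $12(\kappa(k-j-1)-1)=\kappa(k-j)$ changes.

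In both cases, the walk of a part visits all nodes of that part. If there is a $j$-bond from $x$ to $u$, the walks of the parts containing $x$ and $u$ both visit $u$. These bonds connect $Q$. We can therefore insert the walks into one another at common nodes until a single closed walk remains, and we take this as $W(Q,\pi)$. It keeps the required changes for $k>j$. For $k=j$, visiting both $u$ and $v$ already gives $\kappa(0)=2$ changes.

Since $H$ is connected, Lemma 3.6 gives $\mathcal P_0=\{N\}$. Let $W$ be the walk for $N$ and the empty word. If $12^j\le\lambda(u,v)<12^{j+1}$, then $W$ has at least $\kappa(j)/2>\frac5{11}12^j$ segments from $u$ to $v$. Repeating $W$ 27 times gives more than $12^{j+1}>\lambda(u,v)$ such segments.

Each round trip uses every link equally often in the two directions. By Lemma 3.5 and (5), the repeated walk satisfies

$$hn\le27\cdot42\,\Lambda\le27\cdot42\cdot48\,hy=54432\,hy.\qquad∎$$

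## 4 Conclusions

For link restoration under single link failures with symmetric capacities, switching at intermediate nodes saves at most a constant factor in spare capacity. One system of preconfigured closed walks protects every working flow that a given mesh design can protect. With continuous capacities, it does so within a constant factor of that design on each link. Proposition 2.3 shows that this requires walks that supply many routes for the same failure.

The result has limits. We have not optimized the constant, which is far too large to guide a practical design. The restoration routes may be long and may revisit nodes. In the integer case, the walks of Theorem 2.2 have weight 1, but the additional simple cycles may have fractional weights, as in [2].

We also leave open whether Theorem 2.2 holds link by link, that is, with a single closed walk satisfying $n_e=O(y_e)$ for every $e$.
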